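\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\spec}{\operatorname{spec}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
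\newtheorem{remark}[theorem]{Remark}

\title{A sharp condition for observability from thick sets\\ for planar and radial semialgebraic symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $a\colon\R^d\to\C$ be a continuous semialgebraic function, for instance a polynomial, with $\re a\ge0$ and $\re a(\xi)\to\infty$ as $|\xi|\to\infty$. For $E\subset\R^d$ and $T>0$ we study the system
\[
 \dot x(t)=-a(D)x(t),\quad y(t)=\1_Ex(t),\quad t\in(0,T].
\]
Let $\ell(\lambda)$ be the supremum of the lengths of line segments on which $a$ stays within distance $\lambda$ of one point of the imaginary axis. Assuming that $d\le2$ or that $a$ is radial, we prove that a final state observability estimate in $L_2$ holds for every thick set $E$ and every $T>0$ if and only if $\ell(\lambda)=o(\lambda)$. If, in addition, $a$ is a polynomial, the same is true in $L_p$, $1\le p\le\infty$. Ellipticity is not required, and the dissipation may have arbitrarily small positive order. The condition is necessary in all dimensions without symmetry. The main tool is a Logvinenko--Sereda theorem for planar or rotation invariant semialgebraic spectra of bounded complexity. Up to logarithmic factors, it replaces the diameter of the spectrum by the length of the longest segment in a small neighbourhood of it.
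\end{abstract}

\section{Introduction}

Let $a\colon\R^d\to\C$ be continuous with $\re a\ge0$, let $a(D)$ be the Fourier multiplier with symbol $a$, and let $\1_E$ be the restriction to a measurable set $E\subset\R^d$. We study the system
\begin{equation}\label{eq:system}
\begin{aligned}
 \dot x(t)&=-a(D)x(t),\quad &&t\in(0,T],\quad x(0)=x_0\in L_p(\R^d),\\
 y(t)&=\1_Ex(t),&&t\in(0,T],
\end{aligned}
\end{equation}
and the final state observability estimate
\begin{equation}\label{eq:obs}
 \norm{x(T)}_{L_p(\R^d)}\le C_{\mathrm{obs}}\norm{y}_{L_r((0,T);L_p(E))}.
\end{equation}
For $p<\infty$, translation invariance forces $E$ to be thick, that is, to occupy a fixed proportion of every cube of some fixed size. We ask for which symbols this is the only obstruction.

For the heat equation in $L_2$, Egidi and Veseli\'c \cite{EV18} and Wang, Wang, Zhang and Zhang \cite{WWZZ19} proved that every thick set gives \eqref{eq:obs}. Gallaun, Seifert and Tautenhahn \cite{GST20} obtained the same for homogeneous strongly elliptic polynomials and $1<p<\infty$. Lower order terms and the endpoint values of $p$ were added in \cite{BGST23}. For $a(\xi)=|\xi|^s$, thickness is sufficient if $s>1$ \cite{AB20}, but not if $s<1$ \cite{Koe20}.

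These positive results go back to the method of Lebeau and Robbiano \cite{LR95}, whose Banach space form is \cite[Theorem~2.1]{GST20}. Outside the set $\{\re a\le\lambda\}$ the solution decays like $\e^{-t\lambda}$. Inside it, the Logvinenko--Sereda theorem \cite{LS74,Kov01} gives an uncertainty relation whose constant is exponential in the \emph{diameter} of that set. The decay prevails for all $t>0$ only if $\re a$ grows faster than $|\xi|$. Thus the argument does not see the shape of the sublevel sets, and it does not see $\im a$ at all.

Curved spectra have been considered mainly in connection with wave and Schr\"odinger equations. Uncertainty relations for annuli, uniform in the radius, hold under geometric control conditions on $E$ \cite{GJM22,GK26}. For annuli of radius $R$ and width of order $1/R$ they also hold if $E$ is thick and radial \cite{WX26}. Each of these results needs more from $E$ than thickness.

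In this paper we show that, for semialgebraic symbols which are planar or radial, the relevant size of a set of frequencies is the length of the \emph{longest line segment} in it. In Section~\ref{sec:UR} we prove the corresponding uncertainty relation for arbitrary thick sets. The spectrum may be non-convex and may have inflection points, cusps and crossings. In Section~\ref{sec:obs} we apply it to the sets $\{|a-\ii\mu|\le\lambda\}$, $\mu\in\R$. If $d\le2$ or $a$ is radial, and if $\re a\to\infty$, then \eqref{eq:obs} holds in $L_2$ for all thick sets and all times precisely when the segments in these sets have length $o(\lambda)$, uniformly in $\mu$. For polynomials in two variables with $\re a\to\infty$, that is, for all scalar constant coefficient equations in the plane that are parabolic in the sense of Shilov, this becomes an explicit condition on the derivatives of $a$, valid in every $L_p$. In Section~\ref{sec:control} we deduce the analogous statement on null-controllability.

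The segment condition is necessary in every dimension. We do not know whether it is sufficient for non-radial symbols when $d\ge3$.

\section{Uncertainty relations for semialgebraic spectra}\label{sec:UR}

We write $\F$ for the unitary Fourier transform, $\spec f$ for the support of $\F f$, and $B(\xi,R)$ for open balls. We abbreviate $\norm f=\norm f_{L_2(\R^d)}$ and $\norm f_E=\norm f_{L_2(E)}$. A measurable set $E\subset\R^d$ is \emph{$(\rho,L)$-thick} if $|E\cap(x+[0,L]^d)|\ge\rho L^d$ for all $x\in\R^d$, and \emph{thick} if this holds for some $\rho,L>0$.

A set is \emph{semialgebraic of complexity at most $N$} if it is a Boolean combination of at most $N$ sets $\{q>0\}$, with real polynomials $q$ of degree at most $N$. A function is semialgebraic if its graph is. By the Tarski--Seidenberg theorem, a set obtained from such sets by a fixed first order formula is again semialgebraic, with complexity bounded in terms of $N$ and the formula; see \cite[Chapter~2]{BCR98}.

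\begin{theorem}\label{thm:UR}
Let $d,N\in\N$ and $\rho,L>0$. There is $C>0$ with the following property. Let $R\ge3$, $\Lambda\ge1$, and let $\Sigma\subset B(0,R)$ be compact and semialgebraic of complexity at most $N$. Assume that $d\le2$ or that $\Sigma$ is rotation invariant, and that $\Sigma+B(0,1/R)$ contains no segment longer than $\Lambda$. Then for all $(\rho,L)$-thick sets $E$, all $p\in[1,\infty]$, and all $f\in L_p(\R^d)$ with $\spec f\subset\Sigma$,
\begin{equation}\label{eq:UR}
 \norm f_{L_p(\R^d)}\le\exp\bigl(C(\Lambda+\ln R)\ln^2R\bigr)\norm f_{L_p(E)}.
\end{equation}
\end{theorem}

We derive this from a statement that holds in every dimension.

\begin{definition}
A set $\Gamma\subset\R^d$ is a \emph{$\Lambda$-shell} if it lies in a compact convex set $K$ such that for every $\xi\in\Gamma$ there is a unit vector $v$ with
\[
 \diam\{\eta\in K: v\cdot\eta\le v\cdot\xi\}\le\Lambda .
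\]
\end{definition}

In particular, every set of diameter at most $\Lambda$ is a $\Lambda$-shell.

\begin{theorem}\label{thm:shells}
Let $R\ge3$, $\Lambda\ge1$, and let $\Sigma\subset B(0,R)\subset\R^d$ be compact. Assume that $\Sigma+B(0,1/R)$ is covered, up to a null set, by $N$ semialgebraic $\Lambda$-shells of complexity at most $N$. Then the conclusion of Theorem~\ref{thm:UR} holds, with $C$ depending only on $d,N,\rho,L$.
\end{theorem}

\begin{remark}\label{rem:UR}
\begin{enumerate}[(a),wide]
\item The exponent in \eqref{eq:UR} is optimal up to the logarithms. If $\Sigma$ contains a segment $\xi_0+[0,n]v$ with $n\in\N$ and $|v|=1$, take $f(x)=\e^{\ii\xi_0\cdot x}(1-\e^{\ii v\cdot x})^n$. Then $\sup|f|=2^n$, while $|f|\le1$ on the thick set $\{\cos(v\cdot x)\ge1/2\}$. Since $\spec f$ is finite, this example also shows that the bound on the complexity cannot be dropped.
\item Kovrijkine \cite{Kov01} treats spectra in a bounded number of boxes at arbitrary positions. This covers $d=1$, without logarithms. A thin neighbourhood of a curve of length $R$, however, needs about $R/\Lambda$ boxes of size $\Lambda$.
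\item Three classical ideas enter the proof. Lemma~\ref{lem:shell} uses subharmonicity in the way in which one bounds the Mahler measure of a polynomial from below by an extreme coefficient; cf.\ \cite{Mah62,Her83}. Removing frequencies by differential operators, at the price of shrinking the observation set, is the idea behind Nazarov's proof of the Tur\'an lemma \cite{Naz94}. The polynomials which separate touching shells in Lemma~\ref{lem:select} are of the type used by Newman \cite{New64} to approximate $|x|$.
\end{enumerate}
\end{remark}

A dilation changes $R$ and $\Lambda$ by factors depending only on $L$, so we assume $L=1$ in the rest of this section. The constants $c,C>0$ depend only on $d,N,\rho$ and may change from line to line. We use two known inequalities. By Kovrijkine's theorem \cite{Kov01}, see also \cite[Theorem~3.1]{BGST23}, there is $C_0=C_0(d,\rho)\ge1$ such that every $(\rho,1)$-thick set $E$ satisfies
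\begin{equation}\label{eq:Kov}
 \norm f\le\e^{C_0\Delta}\norm f_E\qquad\text{if }\Delta\ge1\text{ and }\diam\spec f\le\Delta .
\end{equation}
By the Remez inequality of Brudnyi and Ganzburg \cite{BG73}, a real polynomial $q$ of degree at most $m$, a cube $V$, and a subset $G\subset V$ of positive measure satisfy
\begin{equation}\label{eq:Remez}
 \sup_V|q|\le(4d|V|/|G|)^m\sup_G|q| .
\end{equation}
We also note that if $E$ is $(\rho,1)$-thick and $\nu$ is a Borel probability measure, then
\begin{equation}\label{eq:average}
 E_\nu=\{x\in\R^d:\nu(E-x)\ge\rho/2\}\quad\text{is $(\rho/2,1)$-thick.}
\end{equation}
Indeed, we may assume that $E$ is a Borel set, and every translate $Q$ of $[0,1]^d$ satisfies $\rho\le\int_Q\nu(E-x)\dd x\le|E_\nu\cap Q|+\rho/2$.

We begin with a single shell.

\begin{lemma}\label{lem:shell}
Let $E$ be $(\rho,1)$-thick, $R\ge3$, $\Lambda\ge1$, and let $\Gamma$ be a $\Lambda$-shell. If $f\in L_2(\R^d)$ and $\F f$ vanishes outside $\Gamma'=\{\xi\in B(0,R):B(\xi,1/R)\subset\Gamma\}$, then $\norm f\le\e^{C(\Lambda+\ln R)}\norm f_E$.
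\end{lemma}

\begin{proof}
Let $\norm f=1$ and $\norm f_E\le\varepsilon$ with $\varepsilon\in(0,1]$. The set $\Gamma'$ is covered by $CR^{2d}$ balls of radius $1/R$ with centres in $\Gamma'$. On one of them, say $B(\xi,1/R)$, the $L_2$-norm of $\F f$ is at least $c_0R^{-d}$, where $c_0=c_0(d)\le1$.

Take $K$ and $v$ from the definition of a shell for this point $\xi$, and put
\[
 \omega(\eta)=v\cdot\eta-\min_{\zeta\in K}v\cdot\zeta,\qquad h=\omega(\xi),\qquad K_s=\{\eta\in K:\omega(\eta)\le sh\}.
\]
Since $B(\xi,1/R)\subset K$, we have $h\ge1/R$ and $B(\xi,1/R)\subset K_2$. For $s\ge1$, the homothety with ratio $1/s$ and centre in $K_0$ maps $K_s$ into $K_1$. Hence $\diam K_s\le s\Lambda$.

Let $A=2C_0(d,\rho/2)\Lambda$ and $b=A/h$, and define $g$ by $\F g=\e^{-b\omega}\F f$. Then $\norm g\ge c_0R^{-d}\e^{-2A}$, and the part of $\F g$ outside $K_s$ has norm at most $\e^{-As}$. Applying \eqref{eq:Kov} to the remaining part, we find for every $(\rho/2,1)$-thick set $E'$ that
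\[
 \norm g\le\e^{As/2}\norm g_{E'}+2\e^{-As/2}.
\]
We choose $s\ge4$ with $4\e^{-As/2}=c_0R^{-d}\e^{-2A}$ and obtain
\begin{equation}\label{eq:glower}
 \norm g_{E'}\ge\e^{-C(\Lambda+\ln R)}.
\end{equation}

It remains to find a set $E'$ on which $g$ is small. For fixed $x$ consider the entire function
\[
 \Phi_x(z)=(2\pi)^{-d/2}\int\e^{\ii x\cdot\eta+\ii z\omega(\eta)}\F f(\eta)\dd\eta .
\]
It is bounded for $\im z\ge0$, because $\omega\ge0$ on $K$. Moreover, $\Phi_x(\ii b)=g(x)$ and $|\Phi_x(t)|=|f(x+tv)|$ for real $t$. Let $\nu$ be the image of the Poisson measure $\pi^{-1}b(t^2+b^2)^{-1}\dd t$ under $t\mapsto tv$. Subharmonicity gives
\[
 \ln|g(x)|^2\le\int\ln|f(x+u)|^2\dd\nu(u).
\]
Put $w=\varepsilon^{-2}$ on $E$ and $w=1$ elsewhere. Writing $|f|^2=w^{-1}\cdot w|f|^2$ and using the concavity of the logarithm, we get
\[
 |g(x)|^2\le\varepsilon^{2\nu(E-x)}\int(w|f|^2)(x+u)\dd\nu(u).
\]
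Since $\int w|f|^2\le2$, it follows that $\norm g_{E_\nu}^2\le2\varepsilon^\rho$. By \eqref{eq:average} we may take $E'=E_\nu$ in \eqref{eq:glower}. Thus $\varepsilon\ge\e^{-C(\Lambda+\ln R)}$.
\end{proof}

Next we show that differential operators preserve smallness on thick sets. For a polynomial $P(\xi)=\sum_\alpha c_\alpha(\xi/R)^\alpha$ put $|P|_R=\sum_\alpha|c_\alpha|$. This norm is submultiplicative and dominates $|P|$ on $[-R,R]^d$.

\begin{lemma}\label{lem:diff}
Let $E$ be $(\rho,1)$-thick and $R>0$. There is a $(\rho/2,1)$-thick set $E'$ such that
\[
 \norm{P(D)f}_{E'}\le n!\,C^m\Bigl(\norm f_E+\frac{\norm f}{m!}\Bigr)
\]
whenever $f\in L_2(\R^d)$, $\spec f\subset[-R,R]^d$, $|P|_R\le1$, and $\deg P\le n<m$.
\end{lemma}

\begin{proof}
Let $G_x=\{u\in[0,1]^d:x+u/R\in E\}$ and $E'=\{x:|G_x|\ge\rho/2\}$. This set is $(\rho/2,1)$-thick by \eqref{eq:average}. Let $T_x$ be the Taylor polynomial of degree $m-1$ of $u\mapsto f(x+u/R)$ at $0$.

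The coefficients of a polynomial of degree less than $m$ are bounded by $C^m$ times its maximum modulus on $[0,1]^d$. For $x\in E'$, Chebyshev's inequality shows that $|T_x|\le C\norm{T_x}_{L_2(G_x)}$ on at least half of $G_x$. Hence \eqref{eq:Remez}, applied to the real and imaginary parts of $T_x$, gives
\[
 |P(D)f(x)|\le\max_{|\alpha|\le n}R^{-|\alpha|}|\partial^\alpha f(x)|\le n!\,C^m\norm{T_x}_{L_2(G_x)},\qquad x\in E'.
\]
Furthermore,
\[
 \norm{T_x}_{L_2(G_x)}\le\norm{(\1_Ef)(x+\cdot/R)}_{L_2([0,1]^d)}+\norm{f(x+\cdot/R)-T_x}_{L_2([0,1]^d)} .
\]
Now take $L_2$-norms with respect to $x$. The first term gives $\norm f_E$. The second gives at most $d^m\norm f/m!$ by Plancherel's theorem, since $|u\cdot\xi|/R\le d$ for $u\in[0,1]^d$ and $\xi\in\spec f$.
\end{proof}

The following lemma is the key to unions of shells. It provides a differential operator of small order which concentrates a function on one cell of a semialgebraic partition. The cell is allowed to depend on the function.

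\begin{lemma}\label{lem:select}
Let $R\ge3$, and let $q_1,\dots,q_I$ be real polynomials of degree at most $N$ with $|q_i|_R=1$. Let $\norm g=1$, $\spec g\subset[-R,R]^d$, and $|\F g|\le R^M$. For every $k\in\N$ there are signs $\epsilon_1,\dots,\epsilon_I$ and a polynomial $P$ with $|P|_R\le1$ and $\deg P\le Ck\ln R$ such that
\[
 \norm{P(D)g}\ge\e^{-Ck\ln^2R}\qquad\text{and}\qquad\norm{P\F g}_{\R^d\setminus U}\le C3^{-k}\norm{P(D)g},
\]
where $U=\{\xi:\epsilon_iq_i(\xi)\ge R^{-C}\text{ for all }i\}$. Here $C$ depends only on $d,N,I,M$.
\end{lemma}

\begin{proof}
All sets in this proof are subsets of $[-R,R]^d$. By \eqref{eq:Remez}, the set $\{|q_i|<\delta\}$ has measure at most $CR^d\delta^{1/N}$. We can therefore fix $\delta=R^{-C}$ such that $G=\{\min_i|q_i|\ge\delta\}$ satisfies $\int_G|\F g|^2\ge1/2$. Choose a positive integer $J\le C\ln R$ with $2^{-J/2}\le(\delta/2)^I/3$, and put
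\[
 \mathcal N(t)=\prod_{j=0}^J\frac{t+2^{-j}}2,\qquad W=\prod_{i=1}^I\mathcal N(|q_i|),\qquad w_0=(\delta/2)^{I(J+1)} .
\]
Clearly $|\mathcal N(t)|\le\mathcal N(|t|)\le1$ for $|t|\le1$. If $t\in[2^{-J},1]$, then $2^{-j}\le t\le2^{1-j}$ for some $j\in\{0,\dots,J\}$. The corresponding factor shows that
\begin{equation}\label{eq:Newman}
 |\mathcal N(-t)|\le\mathcal N(t)/3,\qquad t\in[2^{-J},1].
\end{equation}
On $G$ we have $W\ge w_0$. On $Z=\{\min_i|q_i|<2^{-J}\}$ we have $W\le2^{-J(J+1)/2}\le w_0/3$. In particular $G\cap Z=\emptyset$, and
\[
 \mathcal I=\int_{[-R,R]^d\setminus Z}W^{2k}|\F g|^2\ge w_0^{2k}/2 .
\]

The complement of $Z$ is the disjoint union of the $2^I$ sets $U_\epsilon=\{\epsilon_iq_i\ge2^{-J}\text{ for all }i\}$. Choose $\epsilon$ such that $U_\epsilon$ contributes at least $2^{-I}\mathcal I$ to this integral, and define
\[
 P=\prod_{i=1}^I\mathcal N(\epsilon_iq_i)^k .
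\]
Then $|P|_R\le1$ and $\deg P\le NI(J+1)k$. On $U_\epsilon$ we have $P=W^k$, so that $\norm{P(D)g}^2\ge2^{-I}\mathcal I\ge\e^{-Ck\ln^2R}$. On the other sets $U_{\epsilon'}$ we have $|P|\le3^{-k}W^k$ by \eqref{eq:Newman}, and on $Z$ we have $|P|\le3^{-k}w_0^k$. Hence the integral of $|P\F g|^2$ outside $U_\epsilon$ is at most $3\cdot9^{-k}\mathcal I$. Since $2^{-J}\ge R^{-C}$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shells}]
Let $f\ne0$ and $\norm f_{L_p(E)}\le\varepsilon\norm f_{L_p(\R^d)}$ with $\varepsilon>0$. We have to bound $\varepsilon$ from below.

First we pass to a function in $L_2$ with bounded Fourier transform. Fix a Schwartz function $\psi$ with $\psi(0)=1$ and $\spec\psi\subset B(0,1)$, and put $g_u=\psi((\cdot-u)/R)f$. By Young's inequality, the function
\[
 \theta(u)=\norm{g_u}_{L_1(\R^d)}+\varepsilon^{-1}\norm{g_u}_{L_1(E)}
\]
has $L_p$-norm at most $CR^d\norm f_{L_p(\R^d)}$. So there is $u$ with $f(u)\ne0$ and $\theta(u)\le CR^d|f(u)|$. Moreover, $|f(u)|\le\sup|g_u|\le CR^{d/2}\norm{g_u}$. Using $\norm{g_u}_E^2\le\sup|g_u|\,\norm{g_u}_{L_1(E)}$, we see that $g=g_u/\norm{g_u}$ satisfies
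\begin{equation}\label{eq:regular}
 \spec g\subset\Sigma+B(0,1/R),\qquad|\F g|\le R^C,\qquad\norm g_E^2\le R^C\varepsilon .
\end{equation}
It now suffices to prove $\norm g_E\ge\exp(-C(\Lambda+\ln R)\ln^2R)$. By \eqref{eq:Kov} we may assume $\Lambda\le R$.

Let $q_1,\dots,q_I$, $I\le N^2$, be the nonzero polynomials describing the shells, normalized by $|q_i|_{2R}=1$. Apply Lemmas~\ref{lem:diff} and~\ref{lem:select} with $2R$ in place of $R$ and with a large integer $k$ to be fixed. Define $h$ by $\F h=\1_UP\F g$. For large $k$ we have $h\ne0$. Hence the open set
\[
 V=\{\epsilon_iq_i>0\text{ for all }i\}\supset U
\]
meets one of the shells, say $\Gamma$. Membership in $\Gamma$ depends only on the signs of the $q_i$, so $V\subset\Gamma$. The gradients of the $q_i$ are bounded by $C$ on $[-3R,3R]^d$. Thus $V$ contains a ball of radius $R^{-C}$ around each point of $U\cap[-2R,2R]^d$.

We can therefore apply Lemma~\ref{lem:shell} to $h$ and $E'$, with $R^C$ in place of $R$. Together with $\norm{P(D)g-h}\le C3^{-k}\norm{P(D)g}$, this gives
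\[
 \norm{P(D)g}\le\e^{C(\Lambda+\ln R)}\bigl(\norm{P(D)g}_{E'}+3^{-k}\norm{P(D)g}\bigr),
\]
with $C$ independent of $k$. We fix $k=\lceil C'(\Lambda+\ln R)\rceil$ with $C'$ so large that the last term can be absorbed. Since $\Lambda\le R$, the degree $n\le Ck\ln R$ of $P$ satisfies $n!\le\e^{Ck\ln^2R}$. Lemmas~\ref{lem:diff} and~\ref{lem:select} now yield
\[
 \e^{-Ck\ln^2R}\le C^m\bigl(\norm g_E+1/m!\bigr)\qquad\text{for all }m>n .
\]
For $m=\lceil C''k\ln^2R\rceil$ with $C''$ large, the term $C^m/m!\le\e^{-m}$ can be absorbed as well. This proves the required lower bound for $\norm g_E$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:UR}]
The set $O=\Sigma+B(0,1/R)$ is bounded, open, and semialgebraic of complexity at most $C$. Its convex subsets have diameter at most $\Lambda$. By Theorem~\ref{thm:shells}, it is enough to split $O$, up to a null set, into at most $C$ semialgebraic $3\Lambda$-shells of complexity at most $C$.

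If $d=1$, we take the components of $O$. If $d\ge2$ and $O$ is rotation invariant, we split it into annuli $\{r_1<|\xi|<r_2\}$. For such an annulus take $K=\overline{B(0,r_2)}$ and $v=-\xi/|\xi|$. The interior of the resulting cap is a nonempty convex subset of $O$, so the annulus is a $\Lambda$-shell.

Let $d=2$. By cylindrical decomposition \cite[Section~2.3]{BCR98}, the set $O$ is, up to a null set, a finite union of bands
\[
 \Gamma=\{(s,t):s\in I,\ \varphi_1(s)<t<\varphi_2(s)\}\subset O,
\]
where $I$ is an open interval and $\varphi_1<\varphi_2$ are semialgebraic. After subdividing $I$, each $\varphi_j$ is of class $C^2$ and is either convex or concave. The number and the complexity of the bands are bounded in terms of $N$. We distinguish three cases.

Suppose that both functions are convex; the case of two concave functions is symmetric. Let $K$ be the closed convex hull of $\Gamma$, and let $\xi=(s_0,t_0)\in\Gamma$. The line through $\xi$ with slope $\varphi_2'(s_0)$ lies strictly below the graph of $\varphi_2$. Let $H$ be the closed half-plane below this line, and let $O_1=\{s\in I,\ t>\varphi_1(s)\}$. Then $O_1\cap H$ is a convex subset of $\Gamma$, so its diameter is at most $\Lambda$. As the open convex set $O_1$ meets the interior of $H$, we have $K\cap H\subset\overline{O_1}\cap H=\overline{O_1\cap H}$. Thus $\Gamma$ is a $\Lambda$-shell.

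If $\varphi_1$ is convex and $\varphi_2$ is concave, then $\Gamma$ is convex and $\diam\Gamma\le\Lambda$.

Finally, let $\varphi_1$ be concave and $\varphi_2$ convex. On each compact subinterval of $I$ some affine function lies strictly between them. Its graph is a segment in $\Gamma$, and every point of $\Gamma$ over that subinterval is joined to it by a vertical segment in $\Gamma$. Hence $\diam\Gamma\le3\Lambda$.
\end{proof}

\section{A sharp condition for observability of Fourier multipliers in \texorpdfstring{$L_p(\R^d)$}{Lp}}\label{sec:obs}

From now on a \emph{symbol} is a continuous semialgebraic function $a\colon\R^d\to\C$ with $\re a\ge0$. Any finite lower bound for $\re a$ can be reduced to this case by adding a constant. Besides polynomials, rational powers of $|\xi|$ and of $|\xi_j|$ with positive exponent are allowed. We call $a$ \emph{coercive} if $\re a(\xi)\to\infty$ as $|\xi|\to\infty$.

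A semialgebraic function on a half-line is either eventually zero or asymptotic to $c\lambda^\gamma$ with $c\ne0$ and $\gamma\in\mathbb Q$; see \cite[Appendix~A.2]{Hor83}. Consequently, for each symbol there is $M\ge1$ such that
\begin{equation}\label{eq:growth}
 |a(\xi)|\le(2+|\xi|)^M,\qquad|a(\xi)-a(\eta)|\le1\quad\text{if }|\xi-\eta|\le(2+|\xi|)^{-M}.
\end{equation}
For coercive $a$ we may also assume $|\xi|\le(2+\re a(\xi))^M$.

The solution of \eqref{eq:system} is $x(t)=S_tx_0$ with $S_t=\e^{-ta(D)}$. We call $p\in[1,\infty]$ \emph{admissible} if $p=2$ or if $a$ is a coercive polynomial. In the first case $(S_t)_{t\ge0}$ is a contraction semigroup. In the second case we use the multiplier bound
\begin{equation}\label{eq:mult}
 \norm{m(D)}_{L_p\to L_p}\le C\sum_{|\alpha|\le d+1}\norm{\partial^\alpha m}_{L_1(\R^d)} .
\end{equation}
It shows that $t\mapsto S_t$ is norm continuous on $(0,\infty)$ and that $\norm{S_t}_{L_p\to L_p}\le Ct^{-C}$ for $t\le2$. Strong continuity at $t=0$ will not be needed.

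\begin{definition}
For $\lambda>0$ and $\mu\in\R$ let $W(\lambda,\mu)=\{\xi\in\R^d:|a(\xi)-\ii\mu|\le\lambda\}$. We denote by $\ell(\lambda)\in[0,\infty]$ the supremum of the lengths of all segments contained in $W(\lambda,\mu)$ for some $\mu\in\R$.
\end{definition}

The function $\ell$ is nondecreasing, semialgebraic, and eventually positive. If it is finite, then $\ell(\lambda)\sim c\lambda^\gamma$ for some $\gamma\ge0$. Otherwise we set $\gamma=\infty$. We call $\gamma=\gamma(a)$ the \emph{segment exponent} of $a$. Thus $\gamma<1$ if and only if $\ell(\lambda)=o(\lambda)$.

\begin{theorem}\label{thm:suff}
Let $a$ be a symbol with $\gamma<1$, and assume that $d\le2$ or that $a$ is radial. Let $E$ be thick and $\sigma>\gamma/(1-\gamma)$. There is $C>0$, depending only on $a$, $\sigma$, and the thickness parameters, such that the following holds for all $T>0$ and $r\in[1,\infty]$.
\begin{enumerate}[(a)]
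\item If $a$ is coercive and $p$ is admissible, then \eqref{eq:obs} holds for all $x_0\in L_p(\R^d)$ with
\[
 C_{\mathrm{obs}}=\exp\bigl(C(1+T^{-\sigma})\bigr).
\]
\item Without coercivity, \eqref{eq:obs} holds for $p=2$, $R\ge3$, and all $x_0$ with $\spec x_0\subset\overline{B(0,R)}$, with
\[
 C_{\mathrm{obs}}=\exp\bigl(C((\ln R)^C+T^{-\sigma})\bigr).
\]
\end{enumerate}
\end{theorem}

The converse needs no assumption on the dimension.

\begin{theorem}\label{thm:nec}
Let $d\in\N$, let $a$ be a symbol with $\gamma\ge1$, and let $p$ be admissible. There are an open thick set $E$, $c>0$, and $T_0\in(0,\infty]$, with $T_0=\infty$ if $\gamma>1$, such that the following holds for all $T<T_0$ and $r\in[1,\infty]$. For large $R$, the best constant in \eqref{eq:obs} for data with $\spec x_0\subset\overline{B(0,R)}$ is at least $\exp(R^c)$. In particular, \eqref{eq:obs} fails on $L_p(\R^d)$.
\end{theorem}

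For polynomials the condition $\gamma<1$ can be read off from the derivatives of the symbol.

\begin{corollary}\label{cor:poly}
Let $a$ be a coercive polynomial symbol on $\R^2$ and $p,r\in[1,\infty]$. Then \eqref{eq:obs} holds for every thick set $E$ and every $T>0$ if and only if
\begin{equation}\label{eq:criterion}
 \min_{|v|=1}\ \sum_{j\ge1}|(v\cdot\nabla)^ja(\xi)|\,(\re a(\xi))^{j-1}\longrightarrow\infty\qquad\text{as }|\xi|\to\infty .
\end{equation}
\end{corollary}

\begin{example}
\begin{enumerate}[(a),wide]
\item A strongly elliptic polynomial of degree $m$ has $\gamma=1/m$. For $d\le2$ we recover the sufficiency result of \cite{GST20}, although without its explicit constants and without the endpoint $\sigma=1/(m-1)$. More generally, \eqref{eq:criterion} holds for every coercive polynomial whose principal part has no real zeros other than $0$. It also holds for $a(\xi)=b(\xi)+\ii|\xi|^2$ with any coercive real polynomial $b$, however slowly $b$ grows.

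\item Let $a(\xi)=(\xi_1-\xi_2^k)^2+\xi_2^{2l}$ with integers $1\le l<k$, and put $s=\lambda^{1/(2l)}$. Up to constants, the sublevel set is $\{|\xi_2|\le s,\ |\xi_1-\xi_2^k|\le s^l\}$. Its diameter is of order $\lambda^{k/(2l)}$, so the argument of \cite{GST20} requires $k<2l$. If $\xi_2$ varies by $\delta$ along a segment in this set and has maximal modulus $s_1$ there, Markov's inequality gives $\delta^2s_1^{k-2}\le Cs^l$. The segment therefore has length at most $Cs^{(k+l)/2}$, and tangent segments attain this order. Hence $\gamma=(k+l)/(4l)$, and all thick sets give observability in all times if and only if $k<3l$.

\item Let $d\ge2$ and $a(\xi)=|\xi|^s+\ii|\xi|^q$ with rational $s,q>0$. If $q\le s$, then $\gamma=1/s$. If $q>s$, then at a radius $\varrho\in[\lambda^{1/q},\lambda^{1/s}]$ the annuli $W(\lambda,\mu)$ have chords of order $(\lambda\varrho^{2-q})^{1/2}$. This gives $\gamma=\max\{1/q,(s+2-q)/(2s)\}$. Thus all thick sets give observability in $L_2$ in all times if and only if $s>1$ or $s+q>2$.
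\end{enumerate}
\end{example}

To prove Theorem~\ref{thm:suff} we take a Fourier transform in time, as in the resolvent approach of \cite{BZ04,DM12}, and conclude with Miller's telescoping argument \cite{Mil10}.

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
In case (a) let $\Omega=\R^d$, $R=3$, and $X=L_p(\R^d)$. In case (b) let $\Omega=\overline{B(0,R)}$ and $X=\{f\in L_2(\R^d):\spec f\subset\Omega\}$. In both cases
\begin{equation}\label{eq:Omega}
 1+|\xi|+|a(\xi)|\le\bigl(R(1+\re a(\xi))\bigr)^C,\qquad\xi\in\Omega .
\end{equation}
By the semigroup property and H\"older's inequality, it suffices to treat $T\le1$ and $r=1$. Put $\beta=\sigma/(1+\sigma)\in(\gamma,1)$.

\emph{Step 1: the uncertainty relation.} Let $\lambda\ge1$ and $\Sigma_\mu=\Omega\cap W(2\lambda,\mu)$. These sets are compact, have bounded complexity, and are rotation invariant if $a$ is radial. By \eqref{eq:growth} and \eqref{eq:Omega} there is $R_1=(R\lambda)^C$ such that
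\[
 \Sigma_\mu\subset B(0,R_1),\qquad\Sigma_\mu+B(0,1/R_1)\subset W(3\lambda,\mu),\qquad\Sigma_\mu=\emptyset\ \text{ for }|\mu|>R_1 .
\]
Theorem~\ref{thm:UR} thus applies with $\Lambda=C\lambda^\gamma$. Put $H=(\ln R)^{\max\{3,\,2\beta/(\beta-\gamma)\}}$. By Young's inequality, $\lambda^\gamma\ln^2R\le\lambda^\beta+H$. Hence
\begin{equation}\label{eq:window}
 \norm g_X\le K\norm g_{L_p(E)}\quad\text{if }\spec g\subset\Sigma_\mu,\qquad\text{where }K=\e^{C(H+\lambda^\beta)} .
\end{equation}

\emph{Step 2: localization by means of the time variable.} Let $\tau\in(0,1]$, let $n\ge3$ be an integer, and set $\lambda=40n/\tau$. Let $\chi$ be the $n$-fold convolution of the uniform probability density on $[0,\tau/(2n)]$, shifted by $\tau/2$. It is a continuous probability density supported in $[\tau/2,\tau]$, and $\chi\le2n/\tau$. Its Laplace transform is
\[
 \tilde\chi(z)=\e^{-\tau z/2}\Bigl(\frac{1-\e^{-\tau z/(2n)}}{\tau z/(2n)}\Bigr)^n .
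\]
For $\re z\ge-1$ we have $|\tilde\chi(z)|\le\e^{-\tau\re z/2}(6n/(\tau|z|))^n$.

Fix a smooth function $\psi$ on $\C$ with $\psi=1$ for $|z|\le1$ and $\psi=0$ for $|z|\ge2$. Put $\Theta(z)=(1-\psi(z/\lambda))\tilde\chi(z)$. We apply Cauchy's estimates on discs of radius $1$ and use $12/40<1/\e$. This shows that for $\re z\ge0$ all derivatives of $\Theta$ of order at most $d+1$ are bounded by
\[
 C\e^{-n}\e^{-\tau\re z/2}\lambda^2|z|^{-2}\1_{\{|z|\ge\lambda\}} .
\]
Let $m_\mu=\Theta(a-\ii\mu)$. Wherever $|a-\ii\mu|\ge\lambda$, we have $1+|\mu|\le2|a-\ii\mu|(1+|a|)$. By \eqref{eq:Omega}, the factor $\e^{-\tau\re a/2}$ absorbs any fixed power of $1+|\xi|+|a|$ on $\Omega$ at the cost of $C(R/\tau)^C$. Using Plancherel's theorem if $p=2$, and \eqref{eq:mult} otherwise, we conclude that
\begin{equation}\label{eq:tail}
 \norm{m_\mu(D)}_{X\to X}\le(R\lambda)^C\e^{-n}(1+\mu^2)^{-1}.
\end{equation}

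For $f\in X$ let
\[
 f_\mu=\int\chi(t)\e^{\ii\mu t}S_tf\dd t=\tilde\chi(a(D)-\ii\mu)f .
\]
The spectrum of $f_\mu-m_\mu(D)f$ lies in $\Sigma_\mu$. Hence \eqref{eq:window} gives
\[
 \norm{f_\mu}_X\le K\lambda\,\1_{\{|\mu|\le R_1\}}\int_0^\tau\norm{S_tf}_{L_p(E)}\dd t+(K+1)\norm{m_\mu(D)f}_X .
\]
By \eqref{eq:tail} this is integrable in $\mu$, and Fourier inversion yields $\chi(t)\norm{S_tf}_X\le\int\norm{f_\mu}_X\dd\mu$. Choose $t\in[\tau/2,\tau]$ with $\chi(t)\ge1$, and recall that $\norm{S_{2\tau-t}}_{X\to X}\le C\tau^{-C}$. We arrive at
\begin{equation}\label{eq:step}
 \norm{S_{2\tau}f}_X\le\e^{C_1(H+(n/\tau)^\beta)}\Bigl(\int_0^\tau\norm{S_tf}_{L_p(E)}\dd t+\e^{-n}\norm f_X\Bigr),
\end{equation}
with $C_1\ge1$ independent of $R$, $\tau$, $n$, and $f$.

\emph{Step 3: iteration.} Fix an integer $b\ge2$ with $(2b)^\beta\le b$. Since $\beta<1$ and $\beta/(1-\beta)=\sigma$, there is an integer $n_0$ with $3\le n_0\le C(H+T^{-\sigma})$ such that
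\[
 n_0\ge2bA_0,\qquad\text{where }A_0=C_1\bigl(H+(4n_0/T)^\beta\bigr).
\]
Put $A_k=b^kA_0$, $F_k=\norm{S_{2^{-k}T}x_0}_X$, and $Y=\norm y_{L_1((0,T);L_p(E))}$. We apply \eqref{eq:step} with $f=S_{2^{-k-1}T}x_0$, $\tau=2^{-k-2}T$, and $n=b^kn_0$. Then $C_1(H+(n/\tau)^\beta)\le A_k$ and $n\ge2A_{k+1}$, so
\[
 \e^{-2A_k}F_k\le\e^{-A_k}Y+\e^{-2A_{k+1}}F_{k+1},\qquad k\ge0 .
\]
The sequence $(F_k)$ grows at most exponentially, whence $\e^{-2A_k}F_k\to0$. Summing over $k$ gives $F_0\le\e^{2A_0}Y\le\e^{n_0}Y$. This proves both assertions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
We first construct periodic solutions which are very small on a family of slabs. The real and imaginary parts of $a$ are algebraic functions, hence so is $a$. Thus there is a nonzero complex polynomial $Q$ of some degree $\kappa\ge1$ with $Q(\xi,a(\xi))=0$ for all $\xi$.

Let $\gamma'=1$ if $\gamma=1$, and let $\gamma'\in(1,\gamma)$ be rational otherwise. Put $\lambda_N=CN^{1/\gamma'}$, with $C$ so large that $\ell(\lambda_N-1)>N$ for large $N$. Then some set $W(\lambda_N-1,\mu)$ contains a segment $\xi_0+[0,N]v$ with $|v|=1$. The infimum of the possible values of $|\xi_0|$ is a semialgebraic function of $N$, so we may assume $|\xi_0|\le N^C$. After moving $\xi_0$ slightly, the segment lies in $W(\lambda_N,\mu)$ and $Q(\xi_0,\cdot)$ is not the zero polynomial.

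Let $N$ be a large power of $2$, and set $n=\lfloor N/\kappa\rfloor\ge N/(2\kappa)$. For $j=0,\dots,N$ put $\xi_j=\xi_0+jv$ and $z_j=a(\xi_j)-\ii\mu$. The points $(j,z_j)$ are zeros of the nonzero polynomial $(s,z)\mapsto Q(\xi_0+sv,z+\ii\mu)$, whose degree is at most $\kappa$. Modulo its multiples, the polynomials of degree less than $n$ in two variables form a space of dimension at most $\kappa n<N+1$. Hence there are $c_j\in\C$ with $\sum_j|c_j|=1$ and
\begin{equation}\label{eq:moments}
 \sum_{j=0}^Nc_jP(j,z_j)=0\qquad\text{whenever }\deg P<n .
\end{equation}
Define
\[
 u(t,x)=\sum_{j=0}^Nc_j\e^{\ii\xi_j\cdot x-ta(\xi_j)},\qquad\delta=\frac1{40\kappa},\qquad T_N=\frac{\delta N}{\lambda_N},
\]
and let $E_N=\{x:\dist(v\cdot x,2\pi\Z)<\delta\}$. The numbers $T_N$ converge to some $T_0\in(0,\infty]$, and $T_0=\infty$ if $\gamma>1$.

Let $x\in E_N$ and $0\le t\le T_N$. Then $|u(t,x)|=|\sum_jc_j\e^{w_j}|$ with $w_j=\ii js-tz_j$ for some $s\in(-\delta,\delta)$. Here $\re w_j\le0$ and $|w_j|\le2\delta N\le n/10$. By \eqref{eq:moments} and Taylor's formula,
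\begin{equation}\label{eq:small}
 |u(t,x)|\le(n/10)^n/n!\le\e^{-n}.
\end{equation}
On the other hand, one of the terms of $u(t,\cdot)$ has modulus at least $\e^{-n/20}/(N+1)$.

Next we localize $u$. Fix a Schwartz function $\phi$ with compact spectrum and $L_p$-norm $1$. Put $\phi_\varepsilon=\varepsilon^{d/p}\phi(\varepsilon\,\cdot)$ and $f_N=\phi_\varepsilon u(0,\cdot)$. As $\varepsilon\to0$, the functions
\[
 \bigl(\e^{-ta(\xi_j+\varepsilon\,\cdot)}-\e^{-ta(\xi_j)}\bigr)\F\phi
\]
tend to zero uniformly for $t\le T_N$, with all derivatives if $a$ is a polynomial. Hence $S_tf_N-\phi_\varepsilon u(t,\cdot)\to0$ in $L_p(\R^d)$, uniformly for $t\le T_N$. The frequencies $\xi_j$ are $1$-separated. So for small $\varepsilon$ each term of $\phi_\varepsilon u(t,\cdot)$ is recovered by convolution with a modulation of one fixed Schwartz function. We fix $\varepsilon$ small and then a large closed cube $V_N$ outside which $\phi_\varepsilon$ has $L_p$-norm at most $\e^{-n}$. By \eqref{eq:small} and $|u|\le1$, we obtain for all $t\le T_N$
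\begin{equation}\label{eq:counter}
 \norm{S_tf_N}_{L_p(\R^d)}\ge\frac{c\,\e^{-n/20}}{N+1},\qquad\norm{S_tf_N}_{L_p(E_N\cup(\R^d\setminus V_N))}\le3\e^{-n}.
\end{equation}

Finally, translate each triple $(f_N,E_N,V_N)$ so that the cubes $V_N$ have mutual distances larger than $10\sqrt d$, and put
\[
 E=\R^d\setminus\bigcup_N(V_N\setminus E_N).
\]
A cube of side length $10$ meets at most one $V_N$, so its intersection with $E$ contains a ball of radius $\delta$. Thus $E$ is open and thick. Let $T<T_0$. For large $N$, \eqref{eq:counter} shows that $x_0=f_N$ requires $C_{\mathrm{obs}}\ge\e^{n/2}$. Since $\spec f_N\subset B(0,N^C)$ and $N$ runs through the powers of $2$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
By Theorems~\ref{thm:suff} and~\ref{thm:nec}, we have to show that \eqref{eq:criterion} is equivalent to $\gamma<1$.

Suppose that the sum in \eqref{eq:criterion} is bounded by $C$ along a sequence $(\xi_k,v_k)$ with $|\xi_k|\to\infty$. Put $\lambda_k=\re a(\xi_k)\to\infty$. By Taylor's formula, $\xi_k+[0,\lambda_k]v_k\subset W((1+C)\lambda_k,\im a(\xi_k))$. Hence $\gamma\ge1$.

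Conversely, let $\gamma\ge1$. For large $\lambda$, some set $W(\lambda,\mu)$ contains a segment of length $c\lambda$, with direction $v$, say. On this segment $\re a\le\lambda$, and Markov's inequality gives $|(v\cdot\nabla)^ja|\le C\lambda^{1-j}$ for $j\ge1$. One endpoint has modulus at least $c\lambda/2$, so \eqref{eq:criterion} fails.
\end{proof}

\begin{remark}
\begin{enumerate}[(a),wide]
\item For $p<\infty$, the sets $E$ for which the conclusion of Theorem~\ref{thm:suff}(a) holds are exactly the thick ones. The argument is that of \cite{EV18,GST20}. If $E$ is not thick, there are points $u_k$ with $|E\cap B(u_k,k)|\to0$. Translate a fixed nonzero Schwartz function with compact spectrum to these points. Then the right-hand side of \eqref{eq:obs} tends to zero, while the left-hand side stays constant.
\item The assumption that $d\le2$ or that $a$ is radial is used only to decompose the spectra into shells. Such a decomposition is not available near a negatively curved surface in $\R^3$, and this is why the general case remains open. We also do not know whether the dependence on $R$ in Theorem~\ref{thm:suff}(b) can be removed. For $a(\xi)=\ii|\xi|^2$ this would settle the conjecture of G.~Wang discussed in \cite{WX26}.
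\end{enumerate}
\end{remark}

\section{Null-controllability and control costs}\label{sec:control}

Let $a$ be a symbol, $E\subset\R^d$ measurable, and $T>0$. Extending functions on $E$ by zero, we consider
\begin{equation}\label{eq:control}
 \dot x(t)=-a(D)x(t)+u(t),\quad t\in(0,T],\qquad x(0)=x_0\in L_2(\R^d),
\end{equation}
with $u\in L_2((0,T);L_2(E))$. The system is \emph{null-controllable from $E$ in time $T$} if for every $x_0$ there is a control $u$ such that $x(T)=S_Tx_0+\int_0^TS_{T-t}u(t)\dd t$ vanishes.

\begin{theorem}
Let $a$ be a coercive symbol, and assume that $d\le2$ or that $a$ is radial. Then \eqref{eq:control} is null-controllable from every thick set in every positive time if and only if $\gamma<1$. In this case, for every thick $E$ and every $\sigma>\gamma/(1-\gamma)$ there is $C>0$ such that for all $T>0$ and $x_0$ the null control can be chosen with
\[
 \norm u_{L_\infty((0,T);L_2(E))}\le\exp\bigl(C(1+T^{-\sigma})\bigr)\norm{x_0}_{L_2(\R^d)} .
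\]
\end{theorem}

\begin{proof}
The adjoint semigroup $(S_t^*)_{t\ge0}$ has the symbol $\bar a$, and $\gamma(\bar a)=\gamma(a)$. By Douglas' lemma \cite{Dou66}, null-controllability implies \eqref{eq:obs} for $\bar a$ with $p=r=2$. So Theorem~\ref{thm:nec} shows that $\gamma<1$ is necessary.

Let $\gamma<1$. By Theorem~\ref{thm:suff}(a) with $r=1$, the map
\[
 \1_ES^*_{(\cdot)}\varphi\mapsto-\langle S_T^*\varphi,x_0\rangle,\qquad\varphi\in L_2(\R^d),
\]
is a well-defined linear functional of norm at most $C_{\mathrm{obs}}\norm{x_0}$ on a subspace of $L_1((0,T);L_2(E))$. By the Hahn--Banach theorem it is represented by some $w\in L_\infty((0,T);L_2(E))$ with the same bound. The control $u(t)=w(T-t)$ gives $\langle\varphi,x(T)\rangle=0$ for all $\varphi$.
\end{proof}

\begin{thebibliography}{WWZZ19}

\bibitem[AB20]{AB20}
P.~Alphonse and J.~Bernier. Smoothing properties of fractional Ornstein--Uhlenbeck semigroups and null-controllability. \emph{Bull. Sci. Math.}, 165:102914, 2020.

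\bibitem[BCR98]{BCR98}
J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, Berlin, 1998.

\bibitem[BG73]{BG73}
Yu.~A. Brudnyi and M.~I. Ganzburg. On an extremal problem for polynomials in $n$ variables. \emph{Math. USSR Izv.}, 7:345--356, 1973.

\bibitem[BGST23]{BGST23}
C.~Bombach, D.~Gallaun, C.~Seifert, and M.~Tautenhahn. Observability and null-controllability for parabolic equations in $L_p$-spaces. \emph{Math. Control Relat. Fields}, 13, 2023. arXiv:2005.14503.

\bibitem[BZ04]{BZ04}
N.~Burq and M.~Zworski. Geometric control in the presence of a black box. \emph{J. Amer. Math. Soc.}, 17:443--471, 2004.

\bibitem[DM12]{DM12}
T.~Duyckaerts and L.~Miller. Resolvent conditions for the control of parabolic equations. \emph{J. Funct. Anal.}, 263:3641--3673, 2012.

\bibitem[Dou66]{Dou66}
R.~G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proc. Amer. Math. Soc.}, 17:413--415, 1966.

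\bibitem[EV18]{EV18}
M.~Egidi and I.~Veseli\'c. Sharp geometric condition for null-controllability of the heat equation on $\R^d$ and consistent estimates on the control cost. \emph{Arch. Math. (Basel)}, 111(1), 2018.

\bibitem[GJM22]{GJM22}
W.~Green, B.~Jaye, and M.~Mitkovski. Uncertainty principles associated to sets satisfying the geometric control condition. \emph{J. Geom. Anal.}, 32, 2022. arXiv:1912.05077.

\bibitem[GK26]{GK26}
W.~Green and P.~Kleinhenz. Observability of Schr\"odinger equations in Euclidean space. arXiv:2604.11695.

\bibitem[GST20]{GST20}
D.~Gallaun, C.~Seifert, and M.~Tautenhahn. Sufficient criteria and sharp geometric conditions for observability in Banach spaces. \emph{SIAM J. Control Optim.}, 58(4):2639--2657, 2020.

\bibitem[Her83]{Her83}
M.~R. Herman. Une m\'ethode pour minorer les exposants de Lyapounov et quelques exemples montrant le caract\`ere local d'un th\'eor\`eme d'Arnold et de Moser sur le tore de dimension~2. \emph{Comment. Math. Helv.}, 58:453--502, 1983.

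\bibitem[H\"or83]{Hor83}
L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators II}. Springer, Berlin, 1983.

\bibitem[Koe20]{Koe20}
A.~Koenig. Lack of null-controllability for the fractional heat equation and related equations. \emph{SIAM J. Control Optim.}, 58(6):3130--3160, 2020.

\bibitem[Kov01]{Kov01}
O.~Kovrijkine. Some results related to the Logvinenko--Sereda theorem. \emph{Proc. Amer. Math. Soc.}, 129(10):3037--3047, 2001.

\bibitem[LR95]{LR95}
G.~Lebeau and L.~Robbiano. Contr\^ole exact de l'\'equation de la chaleur. \emph{Comm. Partial Differential Equations}, 20:335--356, 1995.

\bibitem[LS74]{LS74}
V.~N. Logvinenko and Ju.~F. Sereda. Equivalent norms in spaces of entire functions of exponential type. \emph{Teor. Funkts., Funkts. Anal. Prilozh.}, 20:102--111, 1974.

\bibitem[Mah62]{Mah62}
K.~Mahler. On some inequalities for polynomials in several variables. \emph{J. London Math. Soc.}, 37:341--344, 1962.

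\bibitem[Mil10]{Mil10}
L.~Miller. A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups. \emph{Discrete Contin. Dyn. Syst. Ser. B}, 14(4):1465--1485, 2010.

\bibitem[Naz94]{Naz94}
F.~L. Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{St. Petersburg Math. J.}, 5:663--717, 1994.

\bibitem[New64]{New64}
D.~J. Newman. Rational approximation to $|x|$. \emph{Michigan Math. J.}, 11:11--14, 1964.

\bibitem[WWZZ19]{WWZZ19}
G.~Wang, M.~Wang, C.~Zhang, and Y.~Zhang. Observable set, observability, interpolation inequality and spectral inequality for the heat equation in $\R^n$. \emph{J. Math. Pures Appl.}, 126:144--194, 2019.

\bibitem[WX26]{WX26}
L.~Wei and H.~Xu. Uniform Hankel spectral inequalities and observability of Schr\"odinger equations with inverse-square potentials without geometric control. arXiv:2612.42495.

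\end{thebibliography}
\end{document}
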